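\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ran}{ran}

\title{Simulating self-concordant Schr\"odinger operators:\\ optimal fast-forwarding without condition numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum interior point method of Gribling, Apers, Nieuwboer and Walter assumes access to Schr\"odinger dynamics in the Hessian geometry of a self-concordant barrier. They asked for the complexity of simulating these dynamics on qubits. We give a circuit for every smooth self-concordant barrier. For fixed dimension, barrier parameter and semiclassical parameter, it evolves states of energy at most $E$ for time $t$ with $\widetilde O(tE^{2/3})$ queries to the barrier, and we prove a matching lower bound. The cost is polynomial in the dimension and polylogarithmic in the accuracy. Conditioning enters only through the length of the numbers used. The method also simulates Schr\"odinger dynamics on every compact submanifold of Euclidean space, and it implements the quantum interior point method without its simulation and ground energy assumptions. The proof turns localization on Dikin ellipsoids into a convergent series for the resolvent, using coordinates halfway between the primal and dual ones.
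\end{abstract}

\section{Introduction}

A self-concordant function $f$ on a convex set $M\subseteq\R^n$ defines a Riemannian metric $g=\nabla^2f$, and with it the Schr\"odinger operator
\begin{equation}\label{eq:H}
\cH=-\tfrac12L+\gamma^2f ,
\end{equation}
where $L$ is the Laplace--Beltrami operator of $g$. Gribling, Apers, Nieuwboer and Walter \cite{GANW} proved that $\cH$ has spectral gap at least $\gamma/2$ once $\gamma\gg(n\log n)^5$, however badly $f$ is conditioned. They built a quantum interior point method on this gap.

That method treats $e^{-it\cH}$ as a primitive. Whether the primitive can be implemented on qubits, and at what cost, was left open \cite[Sec.~1.3]{GANW}. The answer decides whether condition numbers have been removed or only moved into the simulation. Herman et al.\ \cite{HWO} gave efficient simulations for several explicit geometries, including the logarithmic barrier of the orthant. That metric is flat. The metric of a general polytope is curved, and no fast transform is known to diagonalize its Laplacian.

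In this work we answer the question for all smooth self-concordant functions. The resulting circuit is faster than generic Hamiltonian simulation: its cost grows sublinearly in the energy, with an exponent that we show is optimal.

We describe the algorithm in Section~\ref{sec:ov1} and the lower bound and applications in Section~\ref{sec:ov2}. Open questions and related work follow.

\subsection{Technical overview: Simulation}\label{sec:ov1}

We normalize $f\ge0$. A \emph{barrier query} returns $f$ and its first three derivatives at a point, which is the data needed to write down $\cH$ there. Let $\vartheta\in(0,\infty]$ be the barrier parameter.

\begin{theorem}[Simulation, informal]\label{thm:intro}
Let $E\gg n^2+n\gamma$. On states of energy at most $E$, the evolution $e^{-it\cH}$ can be implemented to error $\eps$ with $\widetilde O(1+t\Gamma_*)$ barrier queries, where
\begin{equation}\label{eq:rate}
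\Gamma_*=(nE)^{2/3}+\sqrt{nF}\,E^{1/4},\qquad F=\min\{\gamma^2\sqrt\vartheta,\ E+\gamma\sqrt E\}.
\end{equation}
The number of gates per query is polynomial in $n$ and the word length.
\end{theorem}

Here $\widetilde O$ hides logarithms of $E$, $t$, $1/\eps$ and the word length. The word length is itself logarithmic in the condition number. We always have $\Gamma_*=O(E)$, and for fixed $n,\gamma,\vartheta$ we have $\Gamma_*=O(E^{2/3})$. The formal statement is Theorem~\ref{thm:barrier}.

\paragraph{Localization as a convergent series.}
On a small Dikin ellipsoid, $\cH$ is close to a flat Laplacian plus a constant. Functions of that operator are cheap to apply with the quantum Fourier transform. We attach to the state a second register holding a superposition of nearby ellipsoid centers, and apply the corresponding flat resolvent to each piece. This approximates $(\cH-z)^{-1}$. We then compute the error exactly, and find that it is a product of operators of the same cheap kind. If $\operatorname{Im}z$ is large enough, the error has norm at most $1/2$ and a Neumann series removes it. No useful bound on higher derivatives is needed to reach high accuracy.

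\paragraph{Primal--dual coordinates.}
Suppose the metric is flat up to relative error $\delta(w)$ on ellipsoids of radius $w$. Ignoring the potential, the series converges when
\[
\operatorname{Im}z\gg \delta(w)E+n\sqrt E/w .
\]
The first term is the error in the kinetic energy, and the second is the cost of localizing a particle of speed $\sqrt E$. In affine coordinates $\delta(w)\approx w$, which gives $E^{3/4}$. The same holds in the dual coordinates $\nabla f$. In the average of the two coordinate systems the first-order errors cancel, so $\delta(w)\approx w^2$. This gives $E^{2/3}$.

\paragraph{From resolvents to dynamics.}
The resolvent at $\mu+i\Gamma$ provides $(\cH-\mu)/\Gamma$ on an energy window of width about $\Gamma$. We locate the energy by a coherent binary search, evolve inside the window at cost $t\Gamma$, and undo the search.

\subsection{Technical overview: Lower bound and applications}\label{sec:ov2}

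\begin{theorem}[Optimality, informal]
For $n=1$, $\gamma=1$, $\vartheta=9$ and $E^{-2/3}\ll t\ll\sqrt E$, simulation requires $\Omega(tE^{2/3})$ barrier queries.
\end{theorem}

Self-concordance allows a bump of width $w$ and height $w^3$ to be hidden in $f$. Such a bump changes lengths by about $w^3$, so for $w\approx E^{-1/6}$ it flips the sign of a passing wave. A wave packet passes $tE^{2/3}$ bumps and computes their parity (Theorem~\ref{thm:lower}). In particular, the cost of the primitive in \cite{GANW} cannot be bounded independently of the energy.

The algorithm is proved for general metrics (Theorem~\ref{thm:general}), and we give two further applications. Corollary~\ref{cor:manifold} simulates Schr\"odinger dynamics on any compact submanifold of $\R^n$, given the nearest-point projection. Corollary~\ref{cor:ipm} implements the interior point method of \cite{GANW} as a circuit. That circuit is slower than the classical interior point method, and we claim no speedup for optimization.

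\subsection{Open questions}

Our lower bound concerns $t$ and $E$. We do not know the optimal dependence on $n$, or whether the second term in \eqref{eq:rate} is needed. Comparing with harmonic oscillators instead of free particles might remove it. The hard instances have large fourth derivatives, so logarithmic barriers may admit a smaller exponent. We also leave time-dependent Hamiltonians open.

\subsection{Related work}

\paragraph{Real-space simulation.}
Flat Schr\"odinger operators are simulated in \cite{CLL,CHW} by Fourier methods, building on the interaction picture \cite{LW}. Herman et al.\ \cite{HWO} treat tori, spheres, the Wright--Fisher simplex, domains with flat metrics, and products of low-dimensional manifolds. They allow time dependence. They also introduced coherent superpositions of charts, based on the IMS localization formula. For general compact manifolds they obtain a polynomial frequency cutoff in the continuum, assuming bounds on a number of derivatives proportional to the dimension. Our localization is in the same spirit. The difference is that we use it to invert $\cH-z$, which makes the query count independent of any frequency cutoff.

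\paragraph{Preconditioning and fast-forwarding.}
Fast inversion of one part of an operator was used to precondition quantum linear systems in \cite{TAWL}. The link between fast-forwarding and energy measurement is due to \cite{AA}, and simulation on low-energy subspaces is studied in \cite{GSS,ZS}. Reductions from parity to Hamiltonian simulation go back to \cite{BACS}.

\paragraph{Analysis and geometry.}
Freezing coefficients and summing the errors is Levi's parametrix method \cite{Levi}. Our decay estimate is of Agmon type \cite{Agmon}. The primal--dual coordinates are Minty's parametrization of a monotone graph \cite{Minty}. The cancellation in them reflects the fact that the Levi-Civita connection of a Hessian metric is the average of two flat connections \cite{AN}.

\section{Preliminaries}

Throughout, $C$ and the constants in $O(\cdot)$ are universal. For a metric $g$ on an open set $M\subseteq\R^n$ we write $\|v\|_x=(v^Tg(x)v)^{1/2}$, and $\|\cdot\|_x^*$ for the dual norm.

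\subsection{Self-concordance}

Let $M$ be bounded and convex. A smooth $f\colon M\to\R$ with $g=\nabla^2f\succ0$ is \emph{self-concordant} if it tends to infinity at $\partial M$ and
\begin{equation}\label{eq:sc}
-2\|v\|_x\,g(x)\preceq\partial_vg(x)\preceq2\|v\|_x\,g(x)\qquad\text{for all }x,v .
\end{equation}
Its barrier parameter is $\vartheta=\sup_x(\|df\|_x^*)^2$. The following facts are standard \cite{NN,Nes}. Integrating \eqref{eq:sc} along a segment gives
\begin{equation}\label{eq:dikin}
(1-r)^2g(x)\preceq g(y)\preceq(1-r)^{-2}g(x)\qquad\text{for } r=\|y-x\|_x<1 .
\end{equation}
This step does not use that $g$ is a Hessian. The metric of a self-concordant function is complete. Newton's method converges quadratically from any point with $\nu=\|df\|_x^*\le1/4$. A damped Newton step lowers $f$ by at least $\nu-\ln(1+\nu)\ge\nu^2/(2+2\nu)$, so if $f\ge0$ then
\begin{equation}\label{eq:decrement}
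\|df\|_x^*\le2f+\sqrt{2f}.
\end{equation}

\subsection{Schr\"odinger operators}

Let $g$ be a complete smooth metric on an open set $M\subseteq\R^n$, and let $V\ge0$ be smooth with compact sublevel sets. Then $\cH=-\frac12L+V$ is self-adjoint with discrete spectrum \cite[Sec.~4.2]{GANW}. We multiply wave functions by $(\det g)^{1/4}$, so that $\cH$ acts on $L^2(M,dx)\subseteq L^2(\R^n)$.

Fix $E\ge1$ and let $\Pi$ be the spectral projection of $\cH$ onto $[0,E]$. Put
\[
s=\sqrt{V+E},\qquad b=\tfrac14\nabla\log\det g,\qquad Bu=\big(2^{-1/2}g^{-1/2}(\nabla u-bu),\ su\big).
\]
Then $Bu$ takes values in $\mathbb C^{n+1}$, and $\cH+E=B^*B$ as quadratic forms. For $u$ in the domain of $\cH$ and a bounded real Lipschitz function $\tau$, the product rule gives the IMS identity
\begin{equation}\label{eq:ims}
\|B(\tau u)\|^2=\operatorname{Re}\langle\tau^2u,(\cH+E)u\rangle+\tfrac12\int(\|d\tau\|_x^*)^2|u|^2 .
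\end{equation}

\subsection{Circuits}

Divide a cube $X\subset\R^n$ into cells of side $h$. We identify the basis states of a register with the normalized indicator functions of the cells. Let $Q$ be the orthogonal projection onto their span. Queries are made in superposition and are answered to the word length of the circuit.

\begin{definition}
A circuit \emph{simulates $\cH$ with parameters $(t,E,\eps)$} if for every unit vector $u\in\ran\Pi$ it maps $Qu\otimes|0\rangle$ to within $\eps$ of $e^{-it\cH}u\otimes|0\rangle$.
\end{definition}

A \emph{block-encoding} of $A$ with normalization $\alpha$ is a circuit that has $A/\alpha$ as a corner. Normalizations multiply under products and add under sums. We use the following results of \cite{GSLW}, for Hermitian $A$ with normalization $1$.
\begin{itemize}
\item[(Q1)] If $p$ is a real polynomial of degree $d$ with $|p|\le1/2$ on $[-1,1]$, then $p(A)$ has a block-encoding with normalization $1$ that uses $A$ a total of $O(d)$ times.
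\item[(Q2)] $e^{i\tau A}$ can be implemented to error $\delta$ with $O(|\tau|+\log(1/\delta))$ uses of $A$.
\item[(Q3)] If $r\le1/2$ and $\sum_j|a_j|(2r)^j\le1/4$, then $\sum_ja_jx^j$ is within $\delta\le1/4$ on $[-r,r]$ of a polynomial as in (Q1) of degree $O(r^{-1}\log(1/\delta))$.
\end{itemize}

\section{A series for the resolvent}

Fix $t\ge0$ and $\eps\le1/2$. For a large universal constant $C_0$, let
\[
k=\lceil C_0\log(E(1+t)/\eps)\rceil,\qquad\Omega=\{V<400k^2E\}.
\]
Let $w,\theta\in(0,\theta_0]$, where $\theta_0\le1/100$ is a small universal constant. The \emph{patch} at $y$ is $P_y=\{x:\|x-y\|_y<4w\}$. We make four assumptions.
\begin{itemize}
\item[(A1)] The metric satisfies \eqref{eq:sc} on $\Omega$.
\item[(A2)] $\|dV\|_x^*\le(\theta/w)(V+E)$ on $\Omega$.
\item[(A3)] Each patch $P_y\subseteq\Omega$ has a chart $\Phi_y\colon P_y\to\R^n$, smooth in $(x,y)$, with $\Phi_y(y)=0$ and
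\[
(1-\theta)g\preceq D\Phi_y^TD\Phi_y\preceq(1+\theta)g,\quad
\|D\Phi_y\,g(y)^{-1/2}-I\|\le\tfrac12,\quad
\|d\log\det D\Phi_y\|_x^*\le2n .
\]
\item[(A4)] $n/w\le\theta\sqrt E$.
\end{itemize}
A \emph{chart query} reports whether a point lies in $\Omega$ and, if so, returns $V$, $g$ and their first derivatives. It can also return $\Phi_y(x)$ with two $x$-derivatives, or $\Phi_y^{-1}(q)$. Let $\kappa\ge n+E$ bound $|x|$, $\|g^{-1}\|$, and all partial derivatives of order at most three of $g$, $V$ and $\Phi$ on $\Omega$. All conditioning is contained in $\kappa$.

The goal of this section and the next is the following theorem.

\begin{theorem}[General simulation]\label{thm:general}
Under (A1)--(A4), there is a circuit that simulates $\cH$ with parameters $(t,E,\eps)$ using
\[
O(t\theta E\,k^2+k^5)
\]
chart queries. The word length and the number of gates per query are $\poly(n,k,\log\kappa)$.
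\end{theorem}

Fix a nonincreasing piecewise polynomial $\varphi\in C^3(\R)$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define two cutoffs
\[
\zeta_0=\varphi\big(s/(k\sqrt E)\big),\qquad\zeta=\varphi\big(s/(3k\sqrt E)\big).
\]
We consider the resolvent $R=(\cH-z)^{-1}$ at
\begin{equation}\label{eq:z}
z=\mu+i\Gamma,\qquad 0\le\mu\le E,\qquad C_1\theta E\le\Gamma\le4E .
\end{equation}
Here $C_1$ is a large universal constant, and we take $\theta_0\le1/C_1$.

\subsection{Decay}

\begin{lemma}[Decay]\label{lem:decay}
We have $\|(1-\zeta_0)\Pi\|\le C2^{-k}$ and $\|B(1-\zeta^2)R\zeta_0\|\le C2^{-k}\sqrt E/\Gamma$.
\end{lemma}

\begin{proof}
Let $M_j=\{s\ge j\sqrt E\}$ and $j_0\ge5$. Let $\mathcal S$ be a set of vectors of norm at most $1$ in the domain of $\cH$. Suppose that each $u\in\mathcal S$ satisfies $|(\cH+E)u|\le6E|u'|$ on $M_{j_0}$ for some $u'\in\mathcal S$. Put $a_j=\sup_{u\in\mathcal S}\|1_{M_j}u\|$.

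By (A2) and (A4), $\|ds\|_x^*\le\sqrt E\,s/4$ on $\Omega$. For $j_0\le j\le3k$, apply \eqref{eq:ims} with $\tau=\min\{1,(s/\sqrt E-j)_+\}$. The left side is at least $\|s\tau u\|^2$, so
\[
(j+1)^2E\,a_{j+1}^2\le\big(6E+(j+1)^2E/32\big)a_j^2 .
\]
Hence $a_{j+1}\le a_j/2$.

For the first claim, take for $\mathcal S$ the unit ball of $\ran\Pi$, with $u'=(\cH+E)u/(2E)$ and $j_0=5$. For the second, take $\mathcal S=\{\Gamma R\zeta_0v:\|v\|\le1\}$ and $j_0=2k$. These vectors satisfy $\cH u=zu$ on $M_{2k}$, so $a_{3k}\le2^{-k}$. Now apply \eqref{eq:ims} with $\tau=1-\zeta^2$, which is supported in $M_{3k}$ and has $\|d\tau\|_x^*\le C\sqrt E$.
\end{proof}

\subsection{Construction of the localization}

Let $r=\|y-x\|_x$. Let $\rho(x,\cdot)^2$ be the density of the Gaussian with mean $x$ and covariance $\frac{w^2}{8n}g(x)^{-1}$, so that $\rho\propto(\det g(x))^{1/4}e^{-2nr^2/w^2}$. Define
\[
\chi(x,y)=c_n\,\zeta(x)\,\varphi(4r^2/w^2)\,\rho(x,y),\qquad\text{with $c_n$ such that }\int\chi(x,y)^2\,dy=\zeta(x)^2 .
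\]
A linear substitution shows that $c_n$ does not depend on $x$. The mean of $r^2$ is $w^2/8$, so Markov's inequality gives $c_n\le\sqrt2$.

By \eqref{eq:dikin} and (A2), $s$ changes by a factor $1+O(\theta)$ along a segment of local length $O(w)$, as long as the segment stays in $\Omega$. By continuity, every patch with $s(y)\le14k\sqrt E$ therefore lies in $\Omega$. In the same way, on the support of $\chi$ we have
\begin{equation}\label{eq:support}
\|x-y\|_y\le2w,\qquad s(y)/s(x)=1+O(\theta),\qquad s(y)\le7k\sqrt E .
\end{equation}
Moreover (A1) gives $\|d_x(r^2)\|_x^*\le2r+2r^2$ and $\|d\log\det g\|_x^*\le2n$, while (A2) gives $\|d\zeta\|_x^*\le C\theta/w$. Thus
\begin{equation}\label{eq:chi}
\chi\le C\rho,\qquad\|d_x\chi\|_x^*\le C(n/w)\rho,\qquad\|b\|_x^*\le n/2 .
\end{equation}

\subsection{Comparison with flat operators}

By (A3), $\Phi_y$ is injective and its image lies in the ball of radius $6w$. We regard this ball as part of the torus $\mathbb T=[-2,2)^n$. Let
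\[
(U_y^*\phi)(x)=(\det D\Phi_y(x))^{1/2}\,\phi(\Phi_y(x)),
\]
so that $U_y\colon L^2(P_y)\to L^2(\mathbb T)$ is an isometry. It acts on vector-valued functions componentwise. On $\mathbb T$ define
\[
B_y\phi=(2^{-1/2}\nabla\phi,\ s(y)\phi),\qquad\cH_y=B_y^*B_y-E=-\tfrac12\Delta+V(y),\qquad G_y=B_y(\cH_y-z)^{-1}B_y^* .
\]
For $y\notin\Omega$ we replace $V(y)$ by $400k^2E$ here. The operator $G_y$ is a matrix-valued Fourier multiplier, and
\begin{equation}\label{eq:G}
\|G_y\|\le\sup_{\lambda\ge0}\frac{\lambda+E}{|\lambda-z|}\le\frac{10E}\Gamma .
\end{equation}

Put $J=g(x)^{-1/2}D\Phi_y(x)^T$ and $b_y=\frac12\nabla\log\det D\Phi_y$, and let $e_\pm=2^{-1/2}g^{-1/2}\big(\nabla_x\chi\pm\chi(b_y-b)\big)$. Define real matrices depending on $(x,y)$ by
\[
N=\begin{pmatrix}\chi J&e_+/s(y)\\0&\chi s(x)/s(y)\end{pmatrix},\qquad
N'=\begin{pmatrix}\chi J^{-1}&J^{-1}e_-/s(x)\\0&\chi s(y)/s(x)\end{pmatrix},\qquad
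W=N^T-N' .
\]

\begin{lemma}[Local comparison]\label{lem:local}
Fix $y$ and write $\chi=\chi(\cdot,y)$. For $\phi\in H^1(\mathbb T)$ and $u$ in the form domain of $\cH$,
\[
B(\chi U_y^*\phi)=NU_y^*B_y\phi,\qquad B_yU_y(\chi u)=U_yN'Bu .
\]
Moreover $\|N\|\le C\rho$ and $\|W\|\le C\theta\rho$ pointwise.
\end{lemma}

\begin{proof}
The chain rule gives $(\nabla-b_y)U_y^*\phi=D\Phi_y^T\,U_y^*\nabla\phi$. Both identities follow from this and the product rule.

By (A3), $\|JJ^T-I\|\le\theta$, so $J^T-J^{-1}=J^{-1}(JJ^T-I)$ has norm $O(\theta)$. Together with \eqref{eq:support}, this bounds the diagonal blocks of $W$. By \eqref{eq:chi} and (A3), the off-diagonal blocks of $N$ and $N'$ have norm at most $Cn\rho/(w\sqrt E)$. This is at most $C\theta\rho$ by (A4).
\end{proof}

\subsection{Summing the errors}

Define operators between functions of $x$ and functions of $(x,y)$ by
\[
(\mathcal WF)(x,y)=W(x,y)F(x),\quad
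(\mathcal NF)(x)=\int N(x,y)F(x,y)\,dy,\quad
(\mathcal Iv)(x,y)=\Big(0,\frac{\chi(x,y)v(x)}{s(y)}\Big).
\]
Since $\int\rho^2dy=1$, their norms are $O(\theta)$, $O(1)$ and $O(E^{-1/2})$, respectively.

The function $\omega(x,y)=\varphi\big(s(y)/(7k\sqrt E)\big)\,\varphi\big(\|x-y\|_y^2/(4w^2)\big)$ equals $1$ on the support of $\chi$ and is supported inside the patches. Let $\mathcal U$ act for each $y$ as $U_y\omega^2$, and let $G$ act as $G_y$. Finally put
\[
K=\mathcal N\mathcal U^*G\,\mathcal U\mathcal W,\qquad\mathcal P(\xi,\xi_0)=\zeta_0\xi_0/s .
\]
By \eqref{eq:G}, $\|K\|\le C\theta E/\Gamma$, which is at most $1/2$ if $C_1$ is large.

\begin{proposition}[Resolvent series]\label{prop:series}
The operator
\[
\cR=\mathcal P\sum_{j<k}(-K)^j\,\mathcal N\mathcal U^*G\,\mathcal U\mathcal I\zeta_0
\]
satisfies $\|\cR-\zeta_0R\zeta_0\|\le C2^{-k}/\Gamma$.
\end{proposition}

\begin{proof}
Let $v=\zeta_0v_0$ with $\|v_0\|=1$, and let $u=Rv$. Test the equation $(\cH-z)u=v$ against $\chi U_y^*\phi$. Lemma~\ref{lem:local} and $N^T=N'+W$ give
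\[
\langle\phi,U_y\chi v\rangle=\langle B_y\phi,B_yU_y\chi u\rangle-(z+E)\langle\phi,U_y\chi u\rangle+\langle B_y\phi,U_yWBu\rangle .
\]
Since $U_y\chi v=B_y^*U_y\mathcal Iv$, this says that
\[
B_y^*U_y\mathcal Iv=(\cH_y-z)U_y\chi u+B_y^*U_yWBu
\]
in $H^{-1}(\mathbb T)$. Apply $NU_y^*B_y(\cH_y-z)^{-1}$ to both sides. By Lemma~\ref{lem:local}, the middle term becomes $B(\chi^2u)$. Integrating over $y$ gives
\[
\mathcal N\mathcal U^*G\,\mathcal U\mathcal Iv=B(\zeta^2u)+KBu=(I+K)Bu-B\big((1-\zeta^2)u\big).
\]
The left side has norm $O(\sqrt E/\Gamma)$. The last term has norm $O(2^{-k}\sqrt E/\Gamma)$ by Lemma~\ref{lem:decay}. Now invert $I+K$, truncate the Neumann series, and use $\mathcal PBu=\zeta_0u$ and $\|\mathcal P\|\le E^{-1/2}$.
\end{proof}

\section{From the resolvent to a circuit}

\subsection{Discretization}

Every factor of $\cR$ is bounded, so refining the grid does not increase any normalization. Crude error estimates therefore suffice. Let $X\supset\Omega$ be a cube of side $O(\kappa)$, and let $\|\cdot\|_1$ denote the Euclidean $H^1$ norm in all variables. We extend operators on step functions by zero on the orthogonal complement. We say that $\hat A$ \emph{$\delta$-approximates} $A$ if $\hat A-A$ and $\hat A^*-A^*$ both have norm at most $\delta$ from $H^1$ to $L^2$.

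\begin{lemma}[Discretization]\label{lem:disc}
For every $\delta\in(0,1)$, the operator $\cR$ is $\delta$-approximated by an operator $\hat\cR$ that has a block-encoding with normalization $C_2/\Gamma$, where $C_2\ge1$ is universal. The block-encoding uses $O(k)$ chart queries and $\poly(n,k,\log(\kappa/\delta))$ gates, and it can be controlled on $\mu$.
\end{lemma}

\begin{proof}
Each factor of $\cR$, and its adjoint, has norm $\kappa^{O(n)}$ on $H^1$. So if we replace every factor by a $\delta'$-approximation, a telescoping sum shows that $\cR$ is $\kappa^{O(nk)}\delta'$-approximated. We take $\delta'=\delta\kappa^{-Cnk}$. It remains to block-encode a $\delta'$-approximation of each factor with $O(1)$ queries, and with normalization within a constant of the norm bound used above. Then $\hat K$ has normalization at most $1/2$ for large $C_1$, and the total normalization is $O(E^{-1/2}\cdot(E/\Gamma)\cdot E^{-1/2})$.

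\emph{Kernels.} The operators $\mathcal W$, $\mathcal I$ and $\mathcal N^*$ have the form $F(x)\mapsto A(x,y)F(x)$ with $\|A\|\le\alpha\rho$. Their kernels are $\kappa^{O(n)}$-Lipschitz. Since $\|F-QF\|\le h\|F\|_1$, sampling the kernel at cell centers gives a $\kappa^{O(n)}h$-approximation.

To implement it, query $g(x)$ and prepare the discretized Gaussian $\rho(x,\cdot)$ in the $y$ register. This can be done one coordinate at a time, since each conditional law is a one-dimensional Gaussian \cite{KW}; the error is again $\kappa^{O(n)}h$. Next compute the contraction $A/(2\alpha\rho)$, apply its unitary dilation to the index register, and uncompute. The normalization is $2\alpha$. The multiplication operators $\zeta_0$ and $\mathcal P$ need only this last step.

\emph{Fourier multipliers.} Implement $G$ by a quantum Fourier transform on $\mathbb T$, a dilation of its symbol, and the inverse transform. The symbol is $\kappa^{O(1)}$-Lipschitz in $y$, uniformly in the frequency. If all frequencies of a plane wave are below $\pi/h$, then $Q$ maps it to a multiple of the corresponding discrete plane wave. The remaining frequencies of $F$ have norm at most $h\|F\|_1$. So the error is $\kappa^{O(1)}h$. This is the only factor that depends on $\mu$.

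\emph{Charts.} Fix $y$ and drop it from the notation. Write $x_q=\Phi^{-1}(q)$ and $T_q=D\Phi(x_q)$. Let $\phi_\eta$ be the centered Gaussian density with covariance $\eta^2I$. Consider the two maps into functions of $(x,q)$ given by
\[
\mathcal AF=\omega(x)\,\phi_\eta(q-\Phi(x))^{1/2}F(x),\qquad
\mathcal A'F=\omega(x_q)\,\big(\det T_q\cdot\phi_\eta(T_q(x-x_q))\big)^{1/2}F(q).
\]
Both are kernel operators with Gaussian envelopes. As above, they have block-encodings with normalization $2$ and error $(\kappa/\eta)^{O(n)}h$.

We claim that $\mathcal A'^*\mathcal A$ is a $\kappa^{O(n)}\eta$-approximation of $\mathcal U$. The vectors $\Phi(x)-q$ and $T_q(x-x_q)$ differ by at most $\kappa^{O(1)}|x-x_q|^2$, and by (A3) both have length at least $\kappa^{-O(1)}|x-x_q|$. Hence the integral kernel of $\mathcal A'^*\mathcal A$ differs from each of
\[
\omega(x)\omega(x_q)(\det T_q)^{1/2}\phi_\eta(T_q(x-x_q))
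\quad\text{and}\quad
\omega(x)\omega(x_q)(\det D\Phi(x))^{1/2}\phi_\eta(q-\Phi(x))
\]
by at most $\kappa^{O(n)}\eta\,\phi_{\eta'}(x-x_q)$, where $\eta'=\kappa^{O(1)}\eta$. By Schur's test these differences have operator norm $\kappa^{O(n)}\eta$. The first kernel is $\mathcal U$ with the value of $\omega F$ at $x_q$ replaced by a Gaussian average. The averaging density is at most $\kappa^{O(n)}\phi_{\eta'}$, and translation by $a$ changes $\omega F$ by at most $|a|\,\|\omega F\|_1$. This proves the claim for $\mathcal U$. The second kernel proves it for $\mathcal U^*$ in the same way.

Choose $\eta=\delta'\kappa^{-Cn}$ and then $h\le\delta'(\eta/\kappa)^{Cn}$. Then $\log(1/h)=\poly(n,k,\log(\kappa/\delta))$, and a word length of the same order makes rounding errors negligible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\paragraph{The resolvent on low-energy states.}
Let $u\in\ran\Pi$ be a unit vector. Then $\|Bu\|^2\le2E$, so $\|\zeta_0u\|_1\le\kappa^{O(1)}$. By Lemma~\ref{lem:decay}, multiplication by $\zeta_0$ changes each of $u$, $\Gamma Ru$ and $\Gamma R^*u$ by $O(2^{-k})$. Apply Proposition~\ref{prop:series}, and Lemma~\ref{lem:disc} with $\delta=4^{-k}\kappa^{-C}$. We obtain $\|(I-Q)\Pi\|\le C2^{-k}$ and
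\begin{equation}\label{eq:intertwine}
\|(A-a(\cH))\Pi\|\le C2^{-k},\qquad
A=\frac{\Gamma}{2C_2}(\hat\cR+\hat\cR^*),\qquad
a(\lambda)=\frac1{C_2}\,\frac{\tau}{1+\tau^2},\quad\tau=\frac{\lambda-\mu}\Gamma .
\end{equation}
The operator $A$ is Hermitian with normalization $1$.

\paragraph{Evolution in a window.}
Near zero, the inverse of $\tau\mapsto\tau/(1+\tau^2)$ is $x\mapsto(1-\sqrt{1-4x^2})/(2x)$. Its power series has nonnegative coefficients and takes the value $1$ at $x=1/2$. By (Q3) there is a polynomial $p$ of degree $O(k)$, bounded by $1/2$ on $[-1,1]$, such that
\begin{equation}\label{eq:window}
\Big|p(a(\lambda))-\frac{\lambda-\mu}{4\Gamma}\Big|\le2^{-k}\qquad\text{whenever }|\lambda-\mu|\le\Gamma/4 .
\end{equation}
By (Q1) and (Q2), we can implement $e^{iTp(A)}$ to error $2^{-k}$ with $O((|T|+k)k^2)$ queries.

The Chebyshev recurrence and \eqref{eq:intertwine} show that the $j$-th Chebyshev polynomials of $A$ and of $a(\cH)$ differ on $\ran\Pi$ by $O(j^22^{-k})$. The Chebyshev coefficients of $p$ are bounded, so Duhamel's formula gives
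\[
\big\|\big(e^{iTp(A)}-e^{iTp(a(\cH))}\big)\Pi\big\|\le C|T|k^32^{-k}.
\]
We may therefore analyze the circuit with $A$ replaced by $a(\cH)$. This ideal circuit commutes with $\cH$, so it suffices to consider one eigenvalue $\lambda\in[0,E]$.

\paragraph{Finding the window.}
Let $\Gamma_j=4E2^{-j}$ for $0\le j\le m$, where $C_1\theta E\le\Gamma_m<2C_1\theta E$. By (A4), $m=O(k)$. We coherently compute numbers $\mu_j\in[0,E]$ with $|\lambda-\mu_j|\le\Gamma_j/4$, starting from $\mu_0=0$.

Given $\mu_j$, run phase estimation on $e^{ip(A)}$ with $z=\mu_j+i\Gamma_j$, to precision $1/64$ and with failure probability $4^{-k}$. This uses the unitary $O(k)$ times. By \eqref{eq:window}, the outcome determines $\lambda$ to within $\Gamma_j/8$, which gives $\mu_{j+1}$.

At the last level apply $e^{-it\mu_m}e^{-4it\Gamma_mp(A)}$. On all branches where the search succeeded, this multiplies the state by $e^{-it\lambda}$, up to an error $O(tE2^{-k})$. Reversing the search therefore resets its registers. The total error is $(1+tE)\poly(k)2^{-k}$, which is at most $\eps$ for large $C_0$. The number of queries is $O(mk^4+(t\Gamma_m+k)k^2)$. \qed

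\section{Flat charts}

\subsection{Self-concordant functions}

\begin{lemma}[Primal--dual charts]\label{lem:charts}
Let $f$ be self-concordant and $w\le1/100$. The charts
\[
\Phi_y(x)=\tfrac12\Big(g(y)^{1/2}(x-y)+g(y)^{-1/2}\big(\nabla f(x)-\nabla f(y)\big)\Big)
\]
satisfy (A3) whenever $\theta\ge30w^2$. They can be inverted to error $2^{-\ell}$ in the local norm with $O(\log\ell)$ barrier queries.
\end{lemma}

\begin{proof}
Let $S=g(y)^{-1/2}g(x)g(y)^{-1/2}$. By \eqref{eq:dikin}, $\|S-I\|\le10w$ on $P_y$. We have $D\Phi_y\,g(y)^{-1/2}=(I+S)/2$, and
\[
S\ \preceq\ \Big(\frac{I+S}2\Big)^2=S+\frac{(S-I)^2}4\ \preceq\ (1+30w^2)S .
\]
This gives the first two conditions in (A3). For the third, \eqref{eq:sc} yields
\[
|\partial_v\log\det D\Phi_y|=\big|\operatorname{Tr}[(I+S)^{-1}\partial_vS]\big|\le2\|v\|_x\operatorname{Tr}[(I+S)^{-1}S]\le2n\|v\|_x .
\]
Finally, $\Phi_y(x)=q$ holds exactly when $x$ minimizes the self-concordant function
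\[
f(x)-\nabla f(y)^Tx+\tfrac12\|x-y\|_y^2-2q^Tg(y)^{1/2}x .
\]
Only $|q|\le6w$ can occur. The Newton decrement at $y$ is then $\sqrt2|q|<1/4$, so Newton's method converges quadratically from $y$.
\end{proof}

\begin{theorem}[Simulation of $-\frac12L+\gamma^2f$]\label{thm:barrier}
Let $f\ge0$ be self-concordant, and let $E\ge C(n^2+n\gamma)$. Let $\kappa\ge n+E$ bound $|x|$, $\|g^{-1}\|$ and the partial derivatives of $f$ of order at most five on $\Omega=\{\gamma^2f<400k^2E\}$. Then the operator \eqref{eq:H} can be simulated with parameters $(t,E,\eps)$ using
\[
O\big((t\Gamma_*k^2+k^5)\log(nk\log\kappa)\big)
\]
barrier queries, with $\Gamma_*$ as in \eqref{eq:rate}. It can also be simulated using
\[
O\big(t(\sqrt n\,E^{3/4}+\sqrt{n\gamma E})k^2+k^5\big)
\]
barrier queries, a number that does not depend on $\kappa$. Both circuits use $\poly(n,k,\log\kappa)$ gates per query.
\end{theorem}

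\begin{proof}
Let $V=\gamma^2f$. By \eqref{eq:decrement} and the definition of $\vartheta$,
\[
\|dV\|_x^*\le\min\{\gamma^2\sqrt\vartheta,\ 2V+\gamma\sqrt{2V}\}\le(2F/E)(V+E).
\]
Take $\theta=4\Gamma_*/E$ and $w=n/(\theta\sqrt E)$, so that (A4) holds. The assumption on $E$ makes both numbers small. From $\theta^2\ge16nFE^{-3/2}$ we get (A2). From $\theta^3\ge64n^2/E$ we get $\theta\ge30w^2$. The first bound now follows from Theorem~\ref{thm:general} and Lemma~\ref{lem:charts}.

For the second bound use the affine charts $\Phi_y(x)=g(y)^{1/2}(x-y)$. They satisfy (A3) when $\theta\ge10w$, and their inverses are explicit. Take $\theta=4(\sqrt n\,E^{-1/4}+\sqrt{n\gamma/E})$ and the same formula for $w$.
\end{proof}

For the logarithmic barrier of a rational polytope, every slack on $\Omega$ is at least $2^{-\poly(I)}e^{-400k^2E/\gamma^2}$, where $I$ is the input size. So for $\gamma\ge1$ the whole circuit has size $\poly(I,t,E,\log(1/\eps))$.

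\subsection{Compact manifolds}

Let $Y\subset\R^n$ be a smooth compact submanifold of dimension $d$, without boundary. Suppose that the nearest-point projection $\pi$ is smooth within distance $2$ of $Y$, and that $\|D^2\pi\|\le c$ there for a small universal constant $c$. Every $Y$ has this property after a dilation. Write $\nu=x-\pi(x)$.

\begin{corollary}[Compact manifolds]\label{cor:manifold}
Let $V_Y\ge0$ be smooth with $|\nabla V_Y|\le V_Y+E$. Let $k$ be defined for the energy $2E$, and suppose $E\ge Cn^2k^2$. Encode $\psi\in L^2(Y)$ as the normalized wave function proportional to $\psi(\pi(x))e^{-\beta|\nu|^2/2}$ on the normal bundle, where $\beta=40k\sqrt E$. In this encoding, $-\frac12L_Y+V_Y$ can be simulated with parameters $(t,E,\eps)$ using $O(t\sqrt n\,E^{3/4}k^{5/2}+k^5)$ evaluations of $V_Y$, $\nabla V_Y$, $\pi$, $D\pi$ and $D^2\pi$. The gate count per query is as in Theorem~\ref{thm:general}.
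\end{corollary}

\begin{proof}
Give the normal bundle its Sasaki metric, which is complete. Identify it with the tube of radius $2$ by a radial diffeomorphism that is the identity for $|\nu|\le1$. In that region
\[
\|v\|_x^2=|D\pi(x)v|^2+|v-D\pi(\pi(x))v|^2 ,
\]
so $g=I+O(c)$ and $\partial_vg=O(c|v|)$. Let $V=V_Y\circ\pi+\frac12\beta^2|\nu|^2$.

The map $\pi$ is a Riemannian submersion with totally geodesic flat fibers, and $|\nu|$ is constant along horizontal curves. Splitting the Laplacian into horizontal and vertical parts \cite{BB} shows that $\cH$ acts on encoded states as $-\frac12L_Y+V_Y+(n-d)\beta/2$. The added constant is at most $E$.

Apply Theorem~\ref{thm:general} at energy $2E$. Then $\Omega\subseteq\{|\nu|<1\}$, where (A1) holds and $\|dV\|_x^*\le Ck(V+E)$. So affine charts satisfy all assumptions with $\theta=C\sqrt{nk}\,E^{-1/4}$ and $w=n/(\theta\sqrt E)$.
\end{proof}

\section{A matching lower bound}

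\begin{theorem}[Lower bound]\label{thm:lower}
Let $E\ge\max\{C,\gamma^2\}$ and $CE^{-2/3}\le t\le\sqrt E/(C\gamma^2)$, for a large universal constant $C$. Suppose a circuit simulates \eqref{eq:H} with parameters $(t,E,1/10)$ for every self-concordant $f\ge0$ on $(0,1)$ with $\vartheta\le9$. Then it makes $\Omega(tE^{2/3})$ queries, even if a query returns all derivatives of $f$.
\end{theorem}

\begin{proof}
\emph{The instances.} Let $f_0(x)=-4\log(4x(1-x))$. It satisfies $|f_0'''|\le(f_0'')^{3/2}$, $(f_0')^2\le8f_0''$ and $|f_0''''|=O((f_0'')^2)$. Let $\sigma_0(x)$ be its arclength, measured from $x=1/2$. Put
\[
\Lambda=t\sqrt E/10,\qquad w=C'E^{-1/6},\qquad m=\lfloor\Lambda/(8w)\rfloor=\Theta(tE^{2/3}),
\]
where the constant $C'$ is chosen below and $C$ is large compared with it. Define $x_1,\dots,x_m$ by $\sigma_0(x_j)=4jw$. Fix a nonzero real $\phi\in C_c^\infty(-1,1)$ with $|\phi'''|\le1/4$. For $a\in\{0,1\}^m$ let
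\[
f_a=f_0+\sum_ja_j\beta_j,\qquad\beta_j(x)=c_jw^3\,\phi\big(f_0''(x_j)^{1/2}(x-x_j)/w\big),\qquad c_j\in[0,1].
\]
The bumps have disjoint supports inside $\{0<\sigma_0<\Lambda\}$. Since $w$ is small, $f_a''=(1+O(w))f_0''$ and $|f_a'''|\le(\frac54+O(w))(f_0'')^{3/2}$. So $f_a$ is self-concordant, with $\vartheta\le9$ and minimum $f_a(1/2)=0$. A query to $f_a$ can be answered with two queries to $a$.

\emph{The phase of a bump.} Let $\sigma_a$ be the arclength of $f_a$. In this coordinate $\cH=-\frac12\partial_\sigma^2+\gamma^2f_a$ on $L^2(\R)$, with $|\partial_\sigma f_a|\le3$. On $|\s_a|\le20\Lambda$, where we write $\s_a=\sigma_a$, define
\[
p_a=\sqrt{E-2\gamma^2f_a}\ge\sqrt E/2,\qquad S_a(x)=\int_{1/2}^xp_a\sqrt{f_a''}\,dx .
\]
Switching on bump $j$ changes $S_a$ to the right of that bump by
\[
\int p_0\Big(\frac{\beta_j''}{2(f_0'')^{1/2}}-\frac{(\beta_j'')^2}{8(f_0'')^{3/2}}\Big)dx+O(\sqrt Ew^4)
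=-\frac{c_j^2}8\,p_0(x_j)\,w^3\int(\phi'')^2+O(\sqrt Ew^4).
\]
The term linear in $\beta_j$ is $O(\sqrt Ew^4)$ after two integrations by parts. Since $\sqrt Ew^3=C'^3$, for large $C'$ we can choose $c_j$ by continuity so that the change is exactly $-\pi$. Similarly, each bump changes arclength by $O(w^3)$. Thus $S_a=S_0$ and $\sigma_a=\sigma_0$ where $\sigma_0\le0$, while
\begin{equation}\label{eq:phase}
S_a=S_0-\pi\sum_ja_j,\qquad\sigma_a=\sigma_0+O(w^2\Lambda)\qquad\text{where }\Lambda\le\sigma_0\le19\Lambda .
\end{equation}

\emph{Wave packets.} For $|r|\le15$, let $u_{a,r}=A_re^{iS_a}$, where $A_r\propto\phi(\sigma_a/\Lambda-r)$ has norm $1$. With primes now denoting derivatives in $\sigma_a$,
\[
(\cH-E/2)u_{a,r}=\big(-\tfrac12A_r''-ip_aA_r'-\tfrac i2p_a'A_r\big)e^{iS_a}.
\]
We have $|p_a-\sqrt E|=O(\gamma^2\Lambda/\sqrt E)$ and $|p_a'|=O(\gamma^2/\sqrt E)$. So the right side equals $-i\sqrt EA_r'e^{iS_a}$ up to an error of norm $O(\Lambda^{-2}+\gamma^2/\sqrt E)=O(1/(Ct))$. Duhamel's formula gives
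\[
e^{-it\cH}u_{a,r}=e^{-itE/2}u_{a,r+10}+O(1/C)\qquad\text{for }-15\le r\le5 .
\]
Also $\|(\cH-E/2)u_{a,r}\|=O(1/t)$, so $\|(I-\Pi)u_{a,r}\|=O(1/C)$.

The state $(u_{a,-15}+u_{a,-5})/\sqrt2$ does not depend on $a$. By \eqref{eq:phase}, up to a global phase and an error $O(1/C+w^2)$, it evolves to
\[
\big(u_{0,-5}+(-1)^{\sum_ja_j}u_{0,5}\big)/\sqrt2 .
\]
These are two fixed orthogonal states. Simulation therefore computes the parity of $a$ with bounded error, which takes $\Omega(m)$ queries \cite{BBC}.
\end{proof}

For fixed $n>1$, add copies of $f_0$ in the other coordinates and put those coordinates in their ground states. This changes the energy and the barrier parameter by constants. So for fixed $n$ and $\gamma$, and fixed $\vartheta\ge9n$, the first bound of Theorem~\ref{thm:barrier} is optimal up to logarithms throughout this range of $t$.

\section{Quantum path-following on qubits}

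Let $f$ be a self-concordant barrier with parameter $\vartheta$, and let $x_\eta$ minimize $f_\eta=f+\eta c^Tx$. Let $\lambda(\eta)$ and $\psi_\eta$ be the ground energy and ground state of $-\frac12L+\gamma^2f_\eta$.

We use the following results of \cite[Secs.~4 and~5]{GANW}. Fix a small $\tau>0$ and let $\gamma=C_\tau(n\log2n)^5$.
\begin{itemize}
\item The spectral gap is at least $\gamma/2$, and $|\lambda(\eta)-\gamma^2f_\eta(x_\eta)-n\gamma/2|\le\tau\gamma$.
\item The state $\psi_\eta$ has overlap at least $1-\tau$ with an explicit truncated Gaussian supported in $\{\|x-x_\eta\|_{x_\eta}<1\}$.
\item If $1\le\eta'/\eta\le1+c_\tau/\sqrt{\gamma\vartheta}$, then $|\langle\psi_\eta,\psi_{\eta'}\rangle|\ge4/5$.
\end{itemize}

\begin{corollary}[Path-following]\label{cor:ipm}
Given $x_1$, a quantum circuit can follow the states $\psi_\eta$ and output, with probability at least $2/3$, an $\eps$-minimizer of $c^Tx$ over $M$. It uses $\widetilde O(n^{7/2}\sqrt\vartheta\log(\vartheta/\eps))$ barrier queries, where $\widetilde O$ hides only logarithms of the displayed bound.
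\end{corollary}

\begin{proof}
\emph{Rotations.} Suppose we know $\lambda(\eta)$ to within $O(\tau\gamma)$. Then we can shift $f_\eta$ so that $0\le\min\gamma^2f_\eta\le\gamma$. Take $E=Cn\gamma$, affine charts, and $z=i\Gamma$ with $\Gamma=4E$. The function $a(\lambda)=\Gamma^2/(\lambda^2+\Gamma^2)$ is decreasing, and $a(\cH)=\Gamma\operatorname{Im}R$. Its top eigenvalue is separated from the rest by $\Omega(1/n)$.

Let $Z$ be the projection onto frequencies below $2^k\kappa^C$ in the cube $X$. It is implemented by Fourier transforms, and it has norm $2^k\kappa^{O(1)}$ from $L^2$ to $H^1$. So Proposition~\ref{prop:series} and Lemma~\ref{lem:disc} block-encode $Z\zeta_0a(\cH)\zeta_0Z$ with normalization $O(1)$ and error $O(2^{-k})$ in operator norm. By the min--max principle, this compression does not increase the second eigenvalue. By Lemma~\ref{lem:decay}, it has $\psi_\eta$ as an eigenvector up to an error $O(2^{-k})$.

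Phase estimation with $n\poly(k)$ queries therefore implements a rotation about $\psi_\eta$. Applied to $\psi_\eta$ itself, it also measures $\lambda(\eta)$ to within $\tau\gamma$ and returns the state. Both operations have error $\poly(n,k)2^{-k}$.

\emph{Following the path.} Increase $\eta$ by factors $1+c_\tau/\sqrt{\gamma\vartheta}$, with $c_\tau\le\tau$, until it reaches $2\vartheta/\eps$. This takes $T=O(\sqrt{\gamma\vartheta}\log(\vartheta/\eps))$ steps.

The second derivative of $\eta\mapsto f_\eta(x_\eta)$ is $-(\|c\|_{x_\eta}^*)^2\in[-\vartheta/\eta^2,0]$. So linear extrapolation from the last two measured energies predicts the next one to within $O(\tau\gamma)$. The first two energies come from $f_1(x_1)$ and $c^Tx_1$, by the same bound. The first state is obtained by projecting the Gaussian at $x_1$.

In each step, fixed-point amplitude amplification reaches the next ground state with $O(\log T)$ rotations \cite{WA}, and we then measure its energy. Taking $k=C\log(ET)$ makes the total error small. Finally, measure the position. With probability at least $2/3$ the outcome satisfies $\|x-x_\eta\|_{x_\eta}<1$. Its objective value is then within $(\vartheta+\sqrt\vartheta)/\eta\le\eps$ of the optimum.
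\end{proof}

\end{document}
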